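\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\T}{^{\rm T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sN}{\mathsf{N}}

\title{Fluctuation without Noise: An Exact Solution of\\ Finite Learning Rate Natural Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Ziyin and Ueda predicted that natural gradient descent in a quadratic loss keeps a full-rank stationary covariance when all noise is removed. Their Fisher matrix is an ensemble average. We ask what motion sustains this fluctuation in a single deterministic run, which must estimate the matrix from its own past gradients with a decay rate $q$. For every dimension $D$, decay rate $q$ and momentum $\mu$, we show that there is exactly one stationary motion up to symmetry, and we find it in closed form. It is a rigid rotation whose angles are given by the zeros of the Rogers polynomial $C_D(\,\cdot\,;\mu|q)$. Without momentum, the eigenvalues of the preconditioned Hessian are the zeros of an Al-Salam--Carlitz polynomial, and the motion is stable whenever $q^D(1+q)\ge1$. This condition is asymptotically sharp in high dimension. With momentum and $q\to1$, stability is lost at $\mu=2/\sqrt3-1$ in every dimension. Applications include the exact approximation error, and stable runs whose preconditioned sharpness stays above three times the usual stability limit.
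\end{abstract}

\section{Introduction}\label{sec:intro}

The fluctuation of an optimizer around a minimum is usually attributed to gradient noise. \citet{liu} solved the stationary covariance $\Sigma$ of discrete-time SGD in a quadratic loss with Hessian $K$, and found an exception. For natural gradient descent (NGD) with learning rate $\lambda$ and momentum $\mu$, their result has the zero-noise limit
\begin{equation}\label{eq:liu}
\Sigma=\frac{\lambda}{2(1+\mu)}K^{-1}.
\end{equation}
This formula comes from a self-consistency argument. The Fisher matrix is frozen at its ensemble value $K\Sigma K$, and one then solves for $\Sigma$.

The argument does not say what the parameters are doing. With the preconditioner frozen at that value, each trajectory ends up hopping between two points $\pm\w$, so its covariance has rank at most one. The full rank of \eqref{eq:liu} is supplied by the ensemble. An implementation has only one trajectory. \emph{Can a single noise-free run sustain a full-rank fluctuation, and if so, what is its motion?}

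The question concerns a nonlinear map in $D(D+1)/2+2D$ variables, but it has an exact answer. Our contributions are as follows.
\begin{itemize}
\item We find the unique stationary motion for all values of the hyperparameters, with its frequencies, covariance and loss. Eq.~\eqref{eq:liu} is its long-memory limit.
\item We prove two sharp stability thresholds. The first compares the half-life of the Fisher estimate with the dimension. The second is a critical momentum that does not depend on the dimension.
\item We show that this motion can be stable although its preconditioner violates the linear stability condition at every step, by a factor of more than three.
\end{itemize}

Section~\ref{sec:background} defines the algorithm, and section~\ref{sec:related} reviews earlier work. The main theorems are in section~\ref{sec:theory}. Section~\ref{sec:examples} works through small cases, and section~\ref{sec:applications} gives applications. Table~\ref{tab:summary} collects the results.

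\begin{table}[t]
\centering
\caption{Noise-free NGD in a quadratic loss. The polynomials $\chi$ and $p_D$ are defined in \eqref{eq:chi} and \eqref{eq:p}.}
\label{tab:summary}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c}
\hline\hline
& Ensemble Fisher \citep{liu} & Single run (this work)\\
\hline
Motion & -- & rotation with the zeros of $\chi$ as eigenvalues\\
Eigenvalues of $K\Sigma$ & $\frac{\lambda}{2(1+\mu)}$ & $\lambda\sigma_k$ [Eq.~\eqref{eq:sigma}]\\
Approximation error & $\frac{\lambda D}{4(1+\mu)}$ & Eq.~\eqref{eq:loss}\\
Eigenvalues of $\Lambda K$ ($\mu=0$) & $2$ & zeros of $p_D$\\
Stable for ($\mu=0$) & -- & $q^D(1+q)\ge1$\\
Stable for ($q\to1$) & -- & $\mu<2/\sqrt3-1$\\
\hline\hline
\end{tabular}
\end{table}

\section{Background}\label{sec:background}

Let $L(\w)=\frac12\w\T K\w$ on $\mathbb R^D$ with $K$ positive definite, and let $\g_t=K\w_t$. We replace the expectation in the Fisher matrix $\mathbb E[\g\g\T]$ by an exponential moving average:
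\begin{equation}\label{eq:ngd}
\begin{cases}
J_{t+1}=qJ_t+(1-q)\,\g_t\g_t\T;\\
\w_{t+1}=\w_t+\mu(\w_t-\w_{t-1})-\Lambda_{t+1}\g_t,\qquad \Lambda_t:=\lambda J_t^{-1}.
\end{cases}
\end{equation}
Here $\lambda>0$, $q\in(0,1)$, $\mu\in[0,1)$, and $J_0$ is positive definite. The decay rate $q$ plays the role of $\beta_2$ in Adam. For constant $\Lambda$, the second line is the preconditioned momentum update of \citet{liu}. We write $\eps:=1-q$.

For $D=1$ and $K=k$, the stationary motion is easy to guess. The two-cycle $w_{t+1}=-w_t$ with $J_t=k^2w_t^2$ solves \eqref{eq:ngd} exactly when $w_t^2=\lambda/(2(1+\mu)k)$, in agreement with \eqref{eq:liu}. For $D\ge2$, hopping along a line makes $J_t$ decay to zero in all other directions. A stationary run must therefore keep changing direction.

\section{Related Works}\label{sec:related}

\textbf{Natural Gradient}. NGD is due to \citet{amari}. The matrix $J_t$ is an empirical Fisher matrix, whose differences from the true Fisher information are discussed by \citet{kunstner}. Our starting point is section~6.4 of \citet{liu}, where \eqref{eq:liu} is derived and the survival of the fluctuation is pointed out.

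\textbf{Edge of Stability}. \citet{cohen22} observed that adaptive methods keep the top eigenvalue of the preconditioned Hessian near the stability limit of the frozen method. \citet{damian} explained the analogous behavior of gradient descent by a feedback oscillator with one unstable direction. Central flows \citep{cohen25} allow several unstable directions and model the time-averaged covariance of the oscillation. \citet{berthier} gives a perturbative description of the oscillation with several directions, and \citet{regis} give a continuous model for adaptive methods. The closest dynamical study is by \citet{loh}. For diagonal RMSProp in a quadratic loss, they prove the existence of trapping regions and two-cycles, and they find invariant circles and tori numerically. To our knowledge, no earlier work solves such a rotating motion in closed form in every dimension, or determines its stability thresholds.

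\textbf{Solvable Models}. Several of our tools come from integrable systems. Turning equations for the roots of a polynomial into a functional equation is the idea of Baxter's $TQ$ relation \citep{baxter}. Our Cauchy matrix has the form of the Lax matrix of \citet{rs}. Equilibria of related particle systems are known to be zeros of $q$-orthogonal polynomials \citep{vandiejen}, and such polynomials also arise from self-similar factorization chains \citep{loutsenko}. For the momentum threshold we use the tridiagonal coordinates of the Toda lattice \citep{flaschka,moser}, a modified energy as in backward error analysis \citep{hlw}, and a cross term as in hypocoercivity \citep{villani}.

\section{Theory of Noise-Free NGD}\label{sec:theory}

The substitution $x_t:=\lambda^{-1/2}K^{1/2}\w_t$, $V_t:=\lambda^{-1}K^{-1/2}J_tK^{-1/2}$ removes $K$ and $\lambda$ from \eqref{eq:ngd}:
\begin{equation}\label{eq:white}
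V_{t+1}=qV_t+\eps x_tx_t\T,\qquad x_{t+1}=(1+\mu)x_t-\mu x_{t-1}-V_{t+1}^{-1}x_t .
\end{equation}
The loss is $\frac\lambda2|x_t|^2$, and $V_t^{-1}$ is similar to the preconditioned Hessian $\Lambda_tK$. The state is $(x_t,x_{t-1},V_t)$, with $x_{t-1}$ omitted when $\mu=0$.

The map \eqref{eq:white} has no fixed point, but it commutes with orthogonal transformations. We call a trajectory \emph{rigid} if it is stationary up to this symmetry, that is, if for some orthogonal matrix $R$ and all $t$,
\[
x_t=R^tx_0,\qquad V_t=R^tV_0R^{-t}.
\]
The covariance of a trajectory is the time average $\Sigma:=\lim_{n}\frac1n\sum_{t<n}\w_t\w_t\T$. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The Stationary Motion}

Let $(a;q)_n:=\prod_{i=0}^{n-1}(1-aq^i)$, and define
\begin{equation}\label{eq:chi}
\chi(\omega):=\sum_{n=0}^D\chi_n\omega^n,\qquad \chi_n:=\frac{(\mu;q)_n\,(\mu;q)_{D-n}}{(q;q)_n\,(q;q)_{D-n}} .
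\end{equation}
Then $e^{-iD\theta}\chi(e^{2i\theta})$ is the Rogers, or continuous $q$-ultraspherical, polynomial $C_D(\cos\theta;\mu|q)$. The zeros $\omega_1,\dots,\omega_D$ of $\chi$ are distinct points of the unit circle other than $1$.

\begin{theorem}[Exact solution of noise-free NGD]\label{thm:exact}
For every $D\ge1$, $q\in(0,1)$ and $\mu\in[0,1)$, there is exactly one rigid trajectory up to an orthogonal transformation. The eigenvalues of its matrix $R$ are $\omega_1,\dots,\omega_D$, so that
\begin{equation}\label{eq:recurrence}
\sum_{n=0}^D\chi_n\,\w_{t+n}=0\qquad\text{for all }t.
\end{equation}
The time average of $\w_t$ is zero. The covariance has full rank, and the eigenvalues of $K\Sigma$ are $\lambda\sigma_1,\dots,\lambda\sigma_D$, where
\begin{equation}\label{eq:sigma}
\sigma_k=\frac{1}{|1-\omega_k|\,|1-\mu\omega_k|}\prod_{j\ne k}\frac{|q\omega_k-\omega_j|}{|\omega_k-\omega_j|}.
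\end{equation}
At every step, the loss equals
\begin{equation}\label{eq:loss}
L_{\rm train}=\frac{\lambda}{2(1-q)(1-\mu)}\left[\frac{1+\mu q^D}{1+\mu}-\frac{\chi(q)}{\chi(1)}\right].
\end{equation}
\end{theorem}

\begin{remark}
The two parameters of the Rogers polynomial are the momentum and the decay rate of the optimizer. The learning rate and the Hessian only determine the ellipsoid on which the motion takes place. For $\mu=0$, the coefficients in \eqref{eq:recurrence} are proportional to the Gaussian binomial coefficients.
\end{remark}

\begin{corollary}[Long-memory limit]\label{cor:limit}
For fixed $D$ and $\mu$, the rigid trajectory has $K^{1/2}\Sigma K^{1/2}=\frac{\lambda}{2(1+\mu)}\,(I+O(1-q))$ as $q\to1$.
\end{corollary}

A single run thus realizes \eqref{eq:liu}, although it never leaves one level set of the loss.

\subsection{The Preconditioned Hessian}

Without momentum, the spectrum of $\Lambda_tK$ is given by a second classical family. Let $p_{-1}=0$, $p_0=1$ and
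\begin{equation}\label{eq:p}
p_{n+1}(\kappa)=(\kappa-2q^{-n})\,p_n(\kappa)-q^{1-2n}(1-q^n)\,p_{n-1}(\kappa).
\end{equation}
These are the Al-Salam--Carlitz II polynomials with parameter $a=1$.

\begin{theorem}[Spectrum of the preconditioned Hessian]\label{thm:spectrum}
Let $\mu=0$. A trajectory is rigid if and only if the eigenvalues of $\Lambda_tK$, counted with multiplicity, do not depend on $t$. In that case they are the zeros of $p_D$.
\end{theorem}

\subsection{How Much Memory Is Needed}

Let $\mu=0$. Near the rigid trajectory, the states modulo orthogonal transformations form a manifold of dimension $2D$, on which the rigid trajectory is a fixed point. Its \emph{multipliers} are the eigenvalues of the linearized map at this point.

\begin{theorem}[Memory threshold]\label{thm:memory}
Let $\mu=0$.
\begin{enumerate}
\item[(a)] If $q^D(1+q)\ge1$, all $2D$ multipliers have modulus exactly $\sqrt q$. Every trajectory that starts close enough to a rigid one converges exponentially to a rigid one.
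\item[(b)] Let $0<Q_1<Q_2\le\frac12$. For every large enough $D$, there is a $q$ with $Q_1\le q^D\le Q_2$ for which $-1$ is a multiplier.
\end{enumerate}
\end{theorem}

\begin{remark}
As $q$ decreases from $1$, exponential stability is therefore first lost at $q^D=\frac12+o(1)$ as $D\to\infty$. This is the point where the half-life of the moving average equals the number of parameters. Part (b) does not assert instability at every smaller $q$.
\end{remark}

\subsection{How Much Momentum Is Allowed}

For long memory we can also follow trajectories that are not small perturbations of the rigid one. Let $\gamma:=\frac{1-\mu}{1+\mu}$ and $h:=\sqrt{\eps/\gamma}$, and define rescaled variables by
\begin{equation}\label{eq:scaled}
u_t:=(-1)^t\sqrt{2(1+\mu)}\,x_t,\qquad 2(1+\mu)V_t=:I+\frac{\gamma h}{2}X_t,\qquad v_t:=\frac{u_t-u_{t-1}}h .
\end{equation}
The value $X=0$ is the self-consistent Fisher matrix behind \eqref{eq:liu}. Let $\Delta(u,X):=\det(u,Xu,\dots,X^{D-1}u)$, which is nonzero for almost all $(u,X)$.

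\begin{theorem}[Momentum threshold]\label{thm:momentum}
Let $\mu_c:=2/\sqrt3-1\approx0.155$. Fix $D$, $\mu$, and any compact set $\mathcal K$ of triples $(u,X,v)$ on which $\Delta\ne0$. The following holds for all $q$ close enough to $1$.
\begin{enumerate}
\item[(a)] If $\mu<\mu_c$, every trajectory starting in $\mathcal K$ converges to a rigid trajectory. The distance from $(u_t,X_t,v_t)$ to the set of rigid states is at most $Ce^{-c(1-q)t}$, with $c,C>0$ independent of $q$.
\item[(b)] If $\mu>\mu_c$, the set of rigid states is Lyapunov unstable. Moreover, fix $\delta>0$ and let $q$ be close enough to $1$, depending also on $\delta$. Every trajectory starting in $\mathcal K$, with $(u_0,X_0)$ at distance at least $\delta$ from all rigid pairs $(u,X)$, leaves $\mathcal K$ within $O(1/(1-q))$ steps.
\end{enumerate}
\end{theorem}

\begin{remark}
To leading order, the dynamics is a Toda chain of $D$ particles under a constant force. Forgetting acts as friction on every particle, while momentum feeds energy into one end of the chain. An exact identity, Eq.~\eqref{eq:virial}, makes the two effects proportional on time average, at every amplitude and for every chain length. This is why $\mu_c$ does not depend on $D$.
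\end{remark}

\section{Examples}\label{sec:examples}

The following cases can be checked by hand.

\textbf{One Parameter}. For $D=1$ we have $\chi\propto1+\omega$, which gives the two-cycle of section~\ref{sec:background}. Linearizing \eqref{eq:white} directly, with the alternating sign removed, gives
\[
(z-1)(z-\mu)(z-q)+4(1+\mu)(1-q)z^2=0.
\]
A complex pair of roots can lie on the unit circle only if $(1-\mu)(1-\mu q)=4\mu q(1+\mu)$. As $q\to1$, this becomes $\mu=\mu_c$.

\textbf{Two Parameters}. For $D=2$ and $\mu=0$, the iterates obey $\w_{t+2}+(1+q)\w_{t+1}+\w_t=0$, and \eqref{eq:loss} gives $L_{\rm train}=\lambda\frac{1+q}{3+q}$. Theorem~\ref{thm:spectrum} gives an independent check. The trace of \eqref{eq:white} shows that $|x_t|^2=\Tr V_t$. The zeros of $p_2=\kappa^2-\frac{2(1+q)}q\kappa+\frac{3+q}q$ indeed satisfy $\frac\lambda2(\kappa_1^{-1}+\kappa_2^{-1})=\lambda\frac{1+q}{3+q}$. At $q=0.9$, the vector $x_t$ turns by about $161.8^\circ$ per step, and the eigenvalues of $\Lambda_tK$ are about $1.76$ and $2.46$.

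\textbf{Equal Decay Rates}. For $\mu=q$, every $\chi_n$ equals $1$. The rigid trajectory then has period $D+1$ and visits the vertices of a simplex centered at the minimum.

\section{Applications}\label{sec:applications}

\subsection{Approximation Error in High Dimension}

Eq.~\eqref{eq:liu} gives the loss $\lambda D/(4(1+\mu))$. When the memory is comparable to the dimension, the exact value differs by a constant factor, even though $q\to1$.

\begin{corollary}\label{cor:error}
Fix $\mu$, and let $D\to\infty$ with $q^D\to Q\in(0,1)$. On the rigid trajectory,
\[
\frac{L_{\rm train}}{\lambda D/(4(1+\mu))}\longrightarrow\frac{2(1-\sqrt Q)(1-\mu\sqrt Q)}{(1-\mu)\ln(1/Q)}.
\]
\end{corollary}

For $\mu=0$ and $Q=\frac12$, the factor is about $0.845$.

\subsection{Stable Motion above the Stability Limit}

Without momentum, a constant preconditioner is unstable if the top eigenvalue $\kappa_{\max}$ of $\Lambda K$ exceeds $2$. A rotating preconditioner can go well beyond this value.

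\begin{corollary}\label{cor:sharp}
Let $\mu=0$ and $D\ge2$. On the rigid trajectory, $\kappa_{\max}\ge2q^{1-D}>2$ at every step. If $D\to\infty$ with $q^D\to Q\in(0,1)$, then $\kappa_{\max}\to2/(1-\sqrt{1-Q})$.
\end{corollary}

Together with Theorem~\ref{thm:memory}(a), this gives exponentially stable motions whose preconditioned sharpness is constant and arbitrarily close to $4+2\sqrt2\approx6.83$.

\subsection{General Losses and Small Noise}

\begin{corollary}\label{cor:robust}
Let $\mu=0$ and $q^D(1+q)\ge1$. Let $L$ be a $C^3$ loss with a minimum at $0$ and positive definite Hessian $K$ there. Run \eqref{eq:ngd} with $\g_t=\nabla L(\w_t)+\eta_t$, where $|\eta_t|\le\delta\sqrt\lambda$. If $\lambda$ and $\delta$ are small and $(x_0,V_0)$ lies in a fixed small neighborhood of the rigid states, then for all large $t$ the eigenvalues of $\Lambda_tK$ are within $O(\sqrt\lambda+\delta)$ of the zeros of $p_D$.
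\end{corollary}

\section{Concluding Remark}

The fluctuation that survives in noise-free NGD can be carried by a single, perfectly ordered trajectory. We have found this trajectory for all hyperparameters and located two boundaries of its stability. Our convergence results are local in Theorem~\ref{thm:memory} and hold on compact sets of rescaled data in Theorem~\ref{thm:momentum}; we do not claim convergence from every initialization. We have also not described the motion beyond either threshold. In particular, Theorem~\ref{thm:momentum}(b) does not exclude that \eqref{eq:liu} remains a good time average for a less regular motion at large momentum. For full-matrix Adam, the square root breaks the orthogonal symmetry unless $K$ is isotropic, and we do not know whether an exact solution exists.

\appendix
\section{Proofs}\label{app:proofs}

We use two standard facts from \citet[\S14.10.1 and \S14.25]{kls}.

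\textbf{(F1)} For $0\le\mu<1$, the Rogers polynomials are orthogonal for a positive weight on $(-1,1)$. Hence $\omega_k=e^{2i\theta_k}$ with distinct $\theta_k\in(0,\pi)$. By the three-term recurrence, the numbers $2\cos\theta_k$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and squared off-diagonal entries
\[
\rho_n=\frac{(1-q^n)(1-\mu^2q^{n-1})}{(1-\mu q^{n-1})(1-\mu q^n)},\qquad 1\le n<D.
\]

\textbf{(F2)} The polynomials \eqref{eq:p} satisfy the shift relations
\[
p_n(\kappa/q)=p_n(\kappa)+(q^{-n}-1)\,\kappa\,p_{n-1}(\kappa),\qquad
(1-\kappa)^2p_n(q\kappa)=p_n(\kappa)+q^n\kappa\,p_{n+1}(\kappa).
\]

\subsection{Proofs in Section~\ref{sec:theory}}

\subsubsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
\emph{Reduction to equations for the eigenvalues.} Put $x=x_0$, $V=V_1$ and $\psi(\omega):=(1-\omega)(1-\mu/\omega)$. For a rigid trajectory, \eqref{eq:white} is equivalent to
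\begin{equation}\label{eq:rigid}
V=qR^{-1}VR+\eps xx\T,\qquad V\psi(R)x=x .
\end{equation}
The first equation has the unique solution $V=\eps\sum_{n\ge0}q^nR^{-n}xx\T R^n$. This is positive definite exactly when $x$ is a cyclic vector of $R$. Equivalently, $R$ has distinct eigenvalues, and the components $\hat x_k$ of $x$ in a complex orthonormal eigenbasis are all nonzero.

For now, let $\omega_k$ denote the eigenvalues of $R$, and let $\sigma_k:=|\hat x_k|^2$ and $\pi(\omega):=\prod_k(\omega-\omega_k)$. In the eigenbasis, $V_{jk}=\eps\hat x_j\overline{\hat x_k}/(1-q\omega_k/\omega_j)$. With $c_k:=\eps\sigma_k\psi(\omega_k)$, the second equation of \eqref{eq:rigid} reads $\sum_kc_k/(1-q\omega_k/\omega_j)=1$ for all $j$. This says that the left side of
\begin{equation}\label{eq:rational}
1-\zeta\sum_k\frac{c_k}{\zeta-\omega_k}=\frac{\pi(q\zeta)}{\pi(\zeta)}
\end{equation}
vanishes at the $D$ points $\zeta=\omega_j/q$. That side equals $1$ at $\zeta=0$, and it is a polynomial of degree at most $D$ divided by $\pi$. So the second equation is equivalent to \eqref{eq:rational}. Taking residues, it is also equivalent to
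\begin{equation}\label{eq:weights}
\sigma_k\,\psi(\omega_k)=\prod_{j\ne k}\frac{q\omega_k-\omega_j}{\omega_k-\omega_j},\qquad k=1,\dots,D .
\end{equation}
The right side is nonzero, so $\omega_k\ne1$.

\emph{Uniqueness.} The eigenvalues are determined by the requirement that the $\sigma_k$ in \eqref{eq:weights} be real. The complex conjugate of the right side is $\prod_{j\ne k}(\omega_k-q\omega_j)/(\omega_k-\omega_j)$, and $\psi(\omega)/\overline{\psi(\omega)}=-(\omega-\mu)/(1-\mu\omega)$ on the unit circle. Thus $\sigma_k$ is real if and only if
\[
(1-\mu\omega_k)\,\pi(q\omega_k)=q^D(\omega_k-\mu)\,\pi(\omega_k/q).
\]
This holds for all $k$ if and only if $\pi$ divides the left side of
\begin{equation}\label{eq:tq}
(1-\mu\omega)\,\pi(q\omega)-q^D(\omega-\mu)\,\pi(\omega/q)=(1+\mu q^D)(1-\omega)\,\pi(\omega).
\end{equation}
In that case the quotient is linear, and the constant and leading coefficients identify it as shown. Comparing the coefficients of $\omega^n$ for $1\le n\le D$ turns \eqref{eq:tq} into
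\[
(1-q^n)(1-\mu q^{D-n})\,\pi_n=(1-\mu q^{n-1})(1-q^{D-n+1})\,\pi_{n-1}.
\]
Hence \eqref{eq:tq} holds if and only if $\pi$ is proportional to $\chi$. Taking absolute values in \eqref{eq:weights} gives \eqref{eq:sigma}. The inner products $x\T R^nx=\sum_k\sigma_k\omega_k^n$ are now determined. Since $x$ is cyclic, so is the pair $(R,x)$ up to an orthogonal transformation, and $V$ is determined by $(R,x)$.

\emph{Existence.} Let $\omega_k$ be the zeros of $\chi$, and define $\sigma_k$ by \eqref{eq:weights}. By (F1) and the equivalences above, the $\sigma_k$ are well defined, real and nonzero. They vary continuously with $(q,\mu)$, so it suffices to check their signs at $\mu=q$. There $\pi(\omega)=(1-\omega^{D+1})/(1-\omega)$, and $c_k=-\pi(q\omega_k)/(\omega_k\pi'(\omega_k))$ gives
\[
\sigma_k=\frac{1-q^{D+1}}{\eps\,(D+1)\,|1-q\omega_k|^2}>0 .
\]
Conjugate zeros have equal weights. There are therefore a real orthogonal $R$ and a real $x$ with these eigenvalues and weights, and they solve \eqref{eq:rigid} with $V$ positive definite.

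\emph{Averages.} The $\omega_k$ are distinct and different from $1$. So the time average of $x_t$ is zero, and that of $x_tx_t\T$ is $\operatorname{diag}(\sigma_k)$ in the eigenbasis. For the loss, use
\[
\frac{1-\mu}{\psi(\omega)}=\frac1{1-\omega}-\frac{\mu}{\mu-\omega}.
\]
Evaluating \eqref{eq:rational} at $\zeta=1$ and $\zeta=\mu$ then gives
\[
\eps(1-\mu)\sum_k\sigma_k=\frac{\chi(q\mu)}{\chi(\mu)}-\frac{\chi(q)}{\chi(1)}.
\]
By \eqref{eq:tq} at $\omega=\mu$, the first ratio is $(1+\mu q^D)/(1+\mu)$. Since the loss is $\frac\lambda2\sum_k\sigma_k$, this proves \eqref{eq:loss}.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:limit}}
\begin{proof}
In (F1), $\rho_n/\eps\to n(1+\mu)/(1-\mu)>0$. The limiting tridiagonal matrix has simple eigenvalues, so $\cos\theta_k=O(\sqrt\eps)$ and $|\omega_j-\omega_k|\ge c\sqrt\eps$ for $j\ne k$. Since $|q\omega_k-\omega_j|^2=\eps^2+q|\omega_k-\omega_j|^2$, the product in \eqref{eq:sigma} is $1+O(\eps)$. Also $|1-\omega_k|^2=4-4\cos^2\theta_k$ and $|1-\mu\omega_k|^2=(1+\mu)^2-4\mu\cos^2\theta_k$. Therefore $\sigma_k=\frac1{2(1+\mu)}+O(\eps)$.
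\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:spectrum}}
\begin{proof}
A rigid trajectory clearly has a constant spectrum. For an arbitrary trajectory, let $H_t:=V_t^{-1}$ and $P_t(\kappa):=\det(I-\kappa V_t)$. The zeros of $P_t$ are the eigenvalues of $H_t$. The matrix determinant lemma gives
\begin{align}
P_{t+1}(\kappa/q)&=P_t(\kappa)\left[1-\frac{\eps\kappa}{q}\,x_t\T H_t(H_t-\kappa)^{-1}x_t\right],\label{eq:forward}\\
P_{t-1}(q\kappa)&=P_t(\kappa)\left[1+\eps\kappa\,x_{t-1}\T H_t(H_t-\kappa)^{-1}x_{t-1}\right].\nonumber
\end{align}
We have $x_t=(I-H_t)x_{t-1}$ and $(1-\kappa)^2-(I-H_t)^2=(H_t-\kappa)(2-\kappa-H_t)$. The poles therefore cancel in the combination
\begin{equation}\label{eq:three}
(1-\kappa)^2P_{t-1}(q\kappa)+qP_{t+1}(\kappa/q)=T_t(\kappa)P_t(\kappa),
\end{equation}
where $T_t(\kappa):=(1-\kappa)^2+q+\eps\kappa\,x_{t-1}\T H_t(2-\kappa-H_t)x_{t-1}$. This polynomial has degree at most two, constant term $1+q$, and linear coefficient $-2+\eps(|x_{t-1}|^2-|x_t|^2)$.

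Suppose that $P_t=P$ for all $t$. The trace of \eqref{eq:white} gives $|x_t|^2=\Tr V_0$, so the linear coefficient is $-2$. The leading terms of \eqref{eq:three} show that the quadratic coefficient is $q^D$. Hence
\begin{equation}\label{eq:asc}
(1-\kappa)^2P(q\kappa)+qP(\kappa/q)=T(\kappa)P(\kappa),\qquad T(\kappa):=1+q-2\kappa+q^D\kappa^2 .
\end{equation}
By (F2) and \eqref{eq:p}, $p_D$ solves \eqref{eq:asc}. A nonzero polynomial solution of degree $n$ must have $q^n=q^D$, so the polynomial solutions form a one-dimensional space. Thus $P$ is proportional to $p_D$.

The zeros of $p_D$ are simple and are not zeros of $p_{D-1}$, by \eqref{eq:p}. The residues of \eqref{eq:forward}, after division by $P$, determine the squared components of $x_t$ in an eigenbasis of $H_t$. These do not depend on $t$, and they are nonzero by the first relation in (F2). So $(x_1,V_1)$ is an orthogonal transform of $(x_0,V_0)$, and the trajectory is rigid.
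\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:memory}}
\begin{proof}
\emph{Linearization.} Near a rigid state, the eigenvalues of $H_t$ and the squared components of $x_t$ in its eigenbasis are smooth coordinates on the quotient. By \eqref{eq:forward}, so is the pair $(P_t,P_{t+1})$ of polynomials of degree $D$ with constant term $1$. Linearizing \eqref{eq:three} gives
\[
(1-\kappa)^2\,\delta P_{t-1}(q\kappa)+q\,\delta P_{t+1}(\kappa/q)\equiv T\,\delta P_t\pmod{p_D}.
\]
This determines $\delta P_{t+1}$, because $\delta P_{t+1}(0)=0$ and $p_D(0)\ne0$. Substituting $\delta P_t=z^t\kappa f(\kappa)$, we see that $z$ is a multiplier if and only if some nonzero complex polynomial $f$ of degree less than $D$ satisfies
\begin{equation}\label{eq:linear}
z^2f(\kappa/q)-zT(\kappa)f(\kappa)+q(1-\kappa)^2f(q\kappa)\equiv0\pmod{p_D}.
\end{equation}

Use the basis $e_n:=p_n/(\beta_1\cdots\beta_n)$, $0\le n<D$, where $\beta_n:=q^{1/2-n}\sqrt{1-q^n}$. Define matrices by $\sN e_n=ne_n$ and $\sS e_n=\sqrt{1-q^n}\,e_{n-1}$. By \eqref{eq:p}, multiplication by $\kappa$ modulo $p_D$ is the symmetric matrix
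\begin{equation}\label{eq:H}
\sH=q^{-\sN/2}\,(2I+\sS+\sS\T)\,q^{-\sN/2}.
\end{equation}
Its eigenvalues are the zeros of $p_D$, so it is positive definite. By (F2), the maps $f\mapsto f(\kappa/q)$ and $f\mapsto(1-\kappa)^2f(q\kappa)$ have the matrices $I+\sH\sS/\sqrt q$ and $I+\sH\sS\T/\sqrt q$. Multiplying \eqref{eq:linear} by $\sH^{-1}$ gives
\begin{equation}\label{eq:pencil}
(z^2A-zB+qA\T)f=0,\qquad A:=\sH^{-1}+\frac{\sS}{\sqrt q},\qquad B:=(1+q)\sH^{-1}-2I+q^D\sH .
\end{equation}

\emph{Part (a).} We claim that
\begin{equation}\label{eq:sandwich}
0\preceq B\prec\sqrt q\,(A+A\T).
\end{equation}
The first inequality holds because $(1+q)/\kappa+q^D\kappa\ge2\sqrt{q^D(1+q)}\ge2$ for $\kappa>0$. For the second, write
\[
\sqrt q\,(A+A\T)-B=\left(2I+\sS+\sS\T-q^D\sH\right)-(1-\sqrt q)^2\,\sH^{-1}.
\]
The hypothesis gives $q^D>\frac12$ and $q(1+q)\ge1$, hence $\sqrt q>\frac34$. The matrix in parentheses is tridiagonal. Its diagonal entries are $2d_n$ with $d_n:=1-q^{D-n}\ge\eps$, and its $(n-1,n)$ entry is $\sqrt{1-q^n}\,(1-q^{D-n+1/2})$. Since $d_{n-1}d_n\ge(1-q)(1-q^2)\ge4(1-\sqrt q)^2$,
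\[
(1-q^{D-n+1/2})^2=d_{n-1}d_n+q^{D-n}(1-\sqrt q)^2\le\tfrac54\,d_{n-1}d_n .
\]
As $1-q^n<\frac12$, the off-diagonal entry is at most $\frac45\sqrt{d_{n-1}d_n}$. The quadratic form of the tridiagonal matrix is therefore at least $\frac25\sum_nd_n|f_n|^2\ge\frac25\eps|f|^2$. On the other hand, \eqref{eq:H} gives $\sH\succeq(2-\sqrt2)I\succ\frac12I$, so
\[
(1-\sqrt q)^2\|\sH^{-1}\|\le2\eps\,\frac{1-\sqrt q}{1+\sqrt q}<\tfrac27\eps .
\]
This proves \eqref{eq:sandwich}.

Now let $f\ne0$ solve \eqref{eq:pencil}, and put $\alpha:=f^*Af$ and $d:=f^*Bf$. Then $\alpha z^2-dz+q\bar\alpha=0$, and $0\le d<2\sqrt q\,|\alpha|$ by \eqref{eq:sandwich}. The number $\zeta:=z\alpha/|\alpha|$ solves $\zeta^2-(d/|\alpha|)\zeta+q=0$. This real quadratic has negative discriminant, so $|z|=|\zeta|=\sqrt q$.

Nearby trajectories thus converge exponentially in the quotient. To lift the convergence, let $O_t$ be the orthonormal eigenframe of $V_t$, with signs chosen so that $x_t$ has positive components. The matrix $O_t\T O_{t+1}$ is a smooth function on the quotient, so it tends exponentially to an orthogonal matrix $R_*$. Then $O_tR_*^{-t}$ converges exponentially, and the trajectory approaches a single rigid one.

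\emph{Part (b).} By \eqref{eq:H}, $q^{\sN}\sH=2I+(\sS+q\sS\T)/\sqrt q$. Hence $-1$ is a multiplier if and only if the symmetric matrix
\[
M:=\sH(A+B+qA\T)=2(1+q)I-4\sH+\sH\,(q^DI+q^{\sN})\,\sH
\]
is singular. We count its negative eigenvalues for $q=Q^{1/D}$ and $D\to\infty$, by the moment method of \citet{kms}. Let $(\xi,\phi)$ be uniform on $[0,1]\times[0,\pi]$, and put
\[
s:=Q^\xi,\qquad\kappa:=\frac{2+2\sqrt{1-s}\,\cos\phi}{s}.
\]
The matrices $\sH$ and $q^{\sN}$ are banded and uniformly bounded, and their entries in row $n$ are, up to a uniform $o(1)$, continuous functions of $n/D$. So the normalized trace of any fixed product of them converges to the mean of the same product of $\kappa$ and $s$. The empirical spectral distribution of $M$ therefore converges to the law of $4-4\kappa+(Q+s)\kappa^2$, which has no atom at zero.

This quantity is negative exactly when $|1-2/\kappa|<r$, where $r:=\sqrt{(1-Q-s)_+}$. For $r>0$, this is an interval of $\phi$. Its endpoints, where $\kappa=2/(1\mp r)$, satisfy
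\[
e^{i\phi_\pm}=\frac{(i\sqrt Q\pm r\sqrt s)(\sqrt s+i\sqrt Q)}{(Q+s)\sqrt{1-s}} .
\]
Indeed, the right side has modulus one, positive imaginary part and the required real part. The interval has length $2\arctan(r\sqrt{s/Q})$. So the fraction of negative eigenvalues tends to
\[
\frac2\pi\int_0^1\arctan\sqrt{Q^{\xi-1}\,(1-Q-Q^\xi)_+}\;d\xi ,
\]
which is strictly decreasing in $Q\in(0,\frac12]$. For large $D$, the number of negative eigenvalues of $M$ thus differs at $Q_1$ and $Q_2$. By continuity, $M$ is singular somewhere in between.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:momentum}}
\begin{proof}
A prime denotes the next step. In expansions of the map, $O(h^k)$ is $h^k$ times a function that is smooth in all variables, including $h$. Such bounds therefore also hold for derivatives on compact sets. Put $\tau:=\mu/(1-\mu)$. In the variables \eqref{eq:scaled}, the map is
\begin{equation}\label{eq:map}
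X'=(1-\gamma h^2)X+2h(uu\T-I),\quad
v'=\mu v-(1-\mu)X'\left(I+\tfrac{\gamma h}2X'\right)^{-1}u,\quad
u'=u+hv'.
\end{equation}

\emph{Step 1: the fast variable.} We seek $\Phi=\Phi_0+h\Phi_1+h^2\Phi_2$ such that $v=\Phi(u,X)$ implies $v'=\Phi(u',X')+O(h^3)$. At order $h^k$, this requirement expresses $(1-\mu)\Phi_k$ through lower-order terms. It therefore has a unique solution, which is polynomial and commutes with orthogonal transformations. The first two terms are
\[
\Phi_0=-Xu,\qquad\Phi_1=2\tau(|u|^2-1)u+\left(\tfrac\gamma2-1-\tau\right)X^2u .
\]
On compact sets, $m:=v-\Phi(u,X)$ satisfies $|m'-\mu m|\le Ch|m|+Ch^3$. Starting from $\mathcal K$, we reach $|m|\le h^2$ after $O(\ln(1/h))$ steps, while $(u,X)$ moves by $o(1)$. From then on, write $m=h^2n$. Then $n'=\mu n+O(h)$, and $u'=u+h\Phi(u',X')+h^3n'$ gives
\begin{equation}\label{eq:slow}
u'=e^{-hX'}u+h^2\left[c_0X^2u+2\tau(|u|^2-1)u\right]+O(h^3),\qquad c_0:=\tfrac\gamma2-\tau-\tfrac12 .
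\end{equation}
Only the remainder depends on $n$.

\emph{Step 2: the Toda chain.} To first order, one step advances the flow $\dot u=-Xu$, $\dot X=2(uu\T-I)$ by time $h$. Where $\Delta\ne0$, factor $(u,Xu,\dots,X^{D-1}u)=OZ$, with $O$ orthogonal and $Z$ upper triangular with positive diagonal. Then $O\T u$ is $b_0:=|u|$ times the first coordinate vector. The matrix $O\T XO$ is tridiagonal, with diagonal $a_1,\dots,a_D$ and positive off-diagonal $b_1,\dots,b_{D-1}$, and $Z_{jj}=b_0\cdots b_{j-1}$. The vector $y:=(a,b)$ gives smooth coordinates for $(u,X)$ modulo orthogonal transformations. Set $a_0=b_D=0$ and $r_j:=b_j^2-(D-j)$ for $0\le j\le D$.

The field $\dot X=2(uu\T-I)$ leaves $O$ fixed. The field $\dot u=-Xu$ gives $O\T\dot O+\dot ZZ^{-1}=-O\T XO$. So $\dot Z_{jj}=-a_jZ_{jj}$, and $O\T\dot O$ is the skew tridiagonal matrix with subdiagonal entries $-b_j$. Adding the two contributions gives
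\begin{equation}\label{eq:toda}
\dot a_j=2(r_{j-1}-r_j)\quad(1\le j\le D),\qquad\dot b_j=b_j(a_j-a_{j+1})\quad(0\le j<D).
\end{equation}
The only equilibrium $y_*$ is $a=0$, $r=0$, and the Jacobian there is invertible. It is the minimum of the energy
\[
E:=\tfrac12|u|^2+\tfrac14\Tr X^2-\ln|\Delta|=\tfrac14|a|^2+\sum_{j=0}^{D-1}\left(\tfrac12b_j^2-(D-j)\ln b_j\right).
\]
This is a uniformly convex function of $y$ with compact sublevel sets. We work on $\mathcal C:=\{E\le\max_{\mathcal K}E+1\}$.

\emph{Step 3: energy balance.} Let $G(u,X):=u\T Xu-\Tr X$ and $\tilde u:=e^{-hX'}u$. Then
\begin{align*}
\tfrac14\Tr X'^2-\tfrac14\Tr X^2&=\tfrac h2\left[G(u,X)+G(u,X')\right]-\tfrac{\gamma h^2}2\Tr X^2+O(h^3),\\
\tfrac12|\tilde u|^2-\tfrac12|u|^2&=-\tfrac h2\left[G(u,X')+G(\tilde u,X')\right]-h\Tr X'+O(h^3),\\
\ln|\Delta(\tilde u,X')|-\ln|\Delta(u,X)|&=\tfrac{D(D-1)}2\ln q-h\Tr X'.
\end{align*}
The first line follows from \eqref{eq:map}, and the second is the trapezoid rule. The third holds because $X'^ku-q^kX^ku$ is a combination of $u,\dots,X^{k-1}u$. To pass from $\tilde u$ to $u'$, note that the derivative of $E$ with respect to $u$ in the direction $X^ku$ is $u\T X^ku-\Tr X^k$. By \eqref{eq:slow}, one step therefore changes $E+\frac h2G$ by $h^2\Gamma+O(h^3)$, where
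\[
\Gamma:=-\tfrac\gamma2\left[\Tr X^2-D(D-1)\right]+c_0\left[u\T X^2u-\Tr X^2\right]+2\tau\,(r_0+D-1)\,r_0 .
\]

We simplify $\Gamma$ modulo time derivatives of polynomials along \eqref{eq:toda}. Each $r_j$ is the derivative of $\frac12\sum_{i>j}a_i$. The first bracket equals $|a|^2+2\sum_{j\ge1}r_j$. The second is the derivative of $\frac16\Tr X^3$. Finally, summation by parts gives
\begin{align}
\frac{d}{dt}\sum_{j=1}^D\left[a_j(r_{j-1}+r_j)+\tfrac13a_j^3\right]
&=2r_0^2+2\sum_{j=0}^{D-1}b_j^2(a_j^2-a_{j+1}^2)+2\sum_{j=1}^Da_j^2(r_{j-1}-r_j)\nonumber\\
&=2r_0^2-2|a|^2 .\label{eq:virial}
\end{align}
Up to a time derivative, we thus have $\Gamma=-\varrho|a|^2$ with
\[
\varrho:=\frac\gamma2-2\tau=\frac{1-6\mu-3\mu^2}{2(1-\mu^2)} .
\]
The sign of $\varrho$ is that of $\mu_c-\mu$.

To control $r$ as well, we add a small multiple of another derivative:
\[
\Psi:=|a|^2+\delta_0\frac d{dt}\sum_{j=1}^Da_j(r_{j-1}-r_j)
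=|a|^2+2\delta_0\sum_{j=1}^D(r_{j-1}-r_j)^2-2\delta_0\sum_{j=0}^{D-1}b_j^2(a_j-a_{j+1})^2 .
\]
Since $r_D=0$, a small $\delta_0>0$ gives $\Psi\ge c|y-y_*|^2$ on $\mathcal C$, with $\Psi(y_*)=0$. One step changes a polynomial $W(y)$ by $h\dot W+O(h^2)$. So for a suitable $W$, the function $\mathcal E:=E+hW$ satisfies
\begin{equation}\label{eq:balance}
\mathcal E(y')-\mathcal E(y)=-\varrho h^2\Psi(y)+O(h^3).
\end{equation}

\emph{Step 4: removing the remainder.} Let $\nu:=O\T n$. The pair $(y,\nu)$ describes the full state modulo orthogonal transformations, and $\nu'=\mu\nu+O(h)$. In particular, $|\nu|\le1$ persists while $y\in\mathcal C$. The implicit function theorem, applied to $(y'-y)/h=0$ and $\nu'-\nu=0$, gives a fixed point $(y_h,\nu_h)=(y_*,0)+O(h)$. By Theorem~\ref{thm:exact}, it represents the rigid trajectory.

Let $F(y)$ be the value of $y'$ at $\nu=\nu_h$. Differentiating \eqref{eq:balance} at $y_h$, where $\nabla\Psi=O(h)$, gives $\nabla\mathcal E(y_h)\T(\partial F(y_h)-I)=O(h^3)$. The matrix $(\partial F(y_h)-I)/h$ has a bounded inverse, so $\nabla\mathcal E(y_h)=O(h^2)$. Define
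\[
U(y):=\mathcal E(y)-\mathcal E(y_h)-\nabla\mathcal E(y_h)\T(y-y_h).
\]
By uniform convexity, $U$ is comparable to $|y-y_h|^2$ on $\mathcal C$. The function $(U-U\circ F)/(\varrho h^2)$ equals $\Psi+O(h)$ in $C^2(\mathcal C)$, and it vanishes together with its gradient at $y_h$. The Hessian of $\Psi$ is positive definite near $y_*$, and $\Psi$ is positive away from $y_*$. Hence this function is at least $c|y-y_h|^2$ on all of $\mathcal C$.

\emph{Step 5: conclusion.} Put $d_1:=|y-y_h|$ and $d_2:=|\nu-\nu_h|$. Since $|y'-F(y)|\le Ch^3d_2$,
\[
|U(y')-U(F(y))|\le Ch^3d_2(d_1+d_2),\qquad d_2'\le(\mu+Ch)d_2+Chd_1 .
\]
For small $h$, the function $\mathcal U:=U+\operatorname{sgn}(\varrho)\,h^2d_2^2$ therefore satisfies
\[
\operatorname{sgn}(\varrho)\,(\mathcal U-\mathcal U')\ge ch^2(d_1^2+d_2^2)\ge c'h^2|\mathcal U|\qquad\text{while }y\in\mathcal C .
\]

If $\mu<\mu_c$, then $\mathcal U$ decays geometrically. Since $\mathcal U=E-E(y_*)+O(h)$ and each step moves $y$ by $O(h)$, the trajectory stays in $\mathcal C$. Its distance to the rigid states is at most $C\sqrt{\mathcal U}$, which gives the bound in (a). Convergence to a single rigid trajectory follows as in the proof of Theorem~\ref{thm:memory}(a), using the frame $O$.

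If $\mu>\mu_c$, a positive value of $\mathcal U$ grows by a factor of at least $1+c'h^2$ per step until $y$ leaves $\mathcal C$. Positive values occur arbitrarily close to the fixed point, which proves instability. Under the distance assumption in (b), $\mathcal U\ge c\delta^2$ after the transient of Step~1. So $y$ leaves $\mathcal C$, and the state leaves $\mathcal K$, within $O(h^{-2})$ steps.
\end{proof}

\subsection{Proofs in Section~\ref{sec:applications}}

\subsubsection{Proof of Corollary~\ref{cor:error}}
\begin{proof}
With $s=q^n\ge q^D$, (F1) gives $\rho_n=1-s(1-\mu)^2/(1-\mu s)^2+O(\eps)\le1-c$, uniformly in $n$. Hence $|1-\omega_k|=2\sin\theta_k$ is bounded below, and
\[
\frac{\chi(q)}{\chi(1)}=\prod_{k=1}^D\left(q+\frac{\eps^2}{|1-\omega_k|^2}\right)^{1/2}\longrightarrow\sqrt Q .
\]
Insert this and $D\eps\to\ln(1/Q)$ into \eqref{eq:loss}, and use $1+\mu Q-(1+\mu)\sqrt Q=(1-\sqrt Q)(1-\mu\sqrt Q)$.
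\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:sharp}}
\begin{proof}
We have $\kappa_{\max}=\|\sH\|$, and the last diagonal entry of $\sH$ is $2q^{1-D}$. By \eqref{eq:H}, $\|\sH\|\le q^{1-D}(2+2\sqrt{1-q^D})$, which tends to $2/(1-\sqrt{1-Q})$. The Rayleigh quotient of the vector that equals $1$ on the last $\lfloor\sqrt D\rfloor$ coordinates and $0$ elsewhere has the same limit.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:robust}}
\begin{proof}
For bounded $x_t$, the whitened gradient $\lambda^{-1/2}K^{-1/2}\g_t$ equals $x_t+O(\sqrt\lambda+\delta)$. Near the rigid states, one step therefore differs from \eqref{eq:white} by $O(\sqrt\lambda+\delta)$. By Theorem~\ref{thm:memory}(a), the unperturbed quotient map contracts a small ball around its fixed point by a factor $\vartheta<1$, in a suitable norm. Inside this ball, the distance $d_t$ to the fixed point satisfies $d_{t+1}\le\vartheta d_t+C(\sqrt\lambda+\delta)$. For small $\lambda$ and $\delta$, the ball is invariant and $\limsup_td_t=O(\sqrt\lambda+\delta)$. The eigenvalues of $\Lambda_tK$ are among the quotient coordinates, so the claim follows from Theorem~\ref{thm:spectrum}.
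\end{proof}

\end{document}
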